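\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\thin}{thin}

\begin{document}
\begin{frontmatter}
\title{Convergence Rates of Barrier Bounds on Reachability Probabilities of Continuous-time Stochastic Systems: A Trichotomy for Semialgebraic Sets}
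\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barrier functions bound the probability that a stochastic differential equation (SDE) reaches a target, within a finite horizon or at a given instant, without leaving a bounded open set. We study the gap between the best upper and lower bounds of polynomial degree $d$, integrated over the initial state. The coefficients need only be locally Lipschitz, and the noise may be arbitrarily degenerate. The sets are semialgebraic and may have corners and cusps. The worst-case behavior of the gap is governed by the codimension $q$ of their thin parts, such as slits and punctures. If $q\ge3$, and in particular if there are no thin parts, the gap is $O(d^{-\gamma})$. If $q=2$, it is $O((\log d)^{-\gamma})$. The exponent $\gamma>0$ depends only on the sets. For a connected constraint set and a target with interior points, the thresholds are exact: for Brownian motion the gap is at least $c/\log d$ if $q=2$, and does not tend to zero if $q=1$. For $q\geq2$, rates of the same type hold at almost every initial state, at every initial state satisfying H\"ormander's condition, and, for polynomial SDEs, for sum-of-squares programs. Three of the four barrier conditions are due to Xue. The fourth replaces Xue's finite-horizon lower bound, which is never tight when the probability is positive.
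\end{abstract}
\end{frontmatter}

\section{Introduction}
Stochastic differential equations (SDEs) are a standard model for systems under random disturbances. In many such models the noise is degenerate: it acts on velocities but not on positions, or it vanishes at an equilibrium. Specifications are usually Boolean combinations of polynomial inequalities, so the sets involved need not be smooth. A verification method should cope with both features.

Barrier functions bound reachability probabilities through pointwise inequalities, which sum-of-squares (SOS) programming can certify. They were introduced for SDEs in \cite{prajna} and adapted to finite horizons in \cite{steinhardt,santoyo,feng}. Xue \cite{xue} gave sufficient conditions for upper and lower bounds on two probabilities, that of reaching a target within $[0,T]$ and that of being in it at time $T$. That work leaves open whether the bounds approach the exact values. The closest converse theorems are \cite{xueF}, for finite-horizon safety, and \cite{xueI}, for infinite-horizon reach-avoid problems. Both prove the existence of polynomial barrier functions under uniform ellipticity and for boundaries of H\"older class $C^{2,\alpha}$. In the occupation-measure literature, \cite{miller} proves convergence of upper bounds on an unsafe probability, and \cite{hjv} proves convergence for exit-location problems. Rates for the latter are obtained in \cite{stl,st}, again for nondegenerate noise and smooth boundaries.

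Without these assumptions there may be no classical solution of the Kolmogorov equation to approximate. The underlying difficulty is \emph{grazing}: a polynomial of moderate degree cannot distinguish a path that just misses a set from one that just enters it. Quantitative results on exit times, such as \cite{bgg}, control grazing by requiring noise transversal to a smooth boundary. We show that no condition on the noise is needed once the initial state is averaged.

Our contributions are the following. Throughout, the coefficients are locally Lipschitz and the sets are bounded and semialgebraic.
\begin{enumerate}
\item \textbf{Rates without ellipticity or smooth boundaries.} If the sets have no thin parts of codimension one or two, the upper and lower bounds on both probabilities converge in mean at an algebraic rate. The exponent depends only on the sets. Pointwise and SOS versions follow (Theorem~\ref{main}, Corollary~\ref{sos}).
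\item \textbf{Exact geometric thresholds.} Thin parts of codimension two give a logarithmic rate. For Brownian motion, a connected constraint set and a target with interior points, they exclude any rate faster than $1/\log d$, and thin parts of codimension one exclude convergence. No algebraic exponent is valid for all sets, even among those without thin parts (Example~\ref{thorn}).
\item \textbf{A lower-bound condition that can be tight.} The bound of \cite[Theorem~2]{xue} always loses at least an explicit amount, which is positive whenever the probability is. We replace it by the classical subsolution condition, which subsumes it (Proposition~\ref{loss}).
\end{enumerate}

The main new tool is the grazing estimate in Theorem~\ref{graze}. Several ingredients are borrowed. We smooth value functions by Krylov's method of shaking the coefficients \cite{krylov}. The winding argument in Lemma~\ref{edge} adapts the familiar proof of the weak Beurling estimate for planar Brownian motion; see \cite{lawler}. Combining polynomial approximation with an effective Positivstellensatz follows \cite{khj,stl}.

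Section~\ref{sec:pre} states the problem and the main theorem, and Section~\ref{sec:graze} bounds grazing probabilities. Sections~\ref{sec:I} and~\ref{sec:II} construct barrier functions for the two probabilities. Section~\ref{sec:rates} finishes the proof, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. SOS programs are treated in the appendix.

We write $A^\circ$, $\ol A$, $\partial A$ and $A^c$ for the interior, closure, boundary and complement of $A$, and $B(x,r)$ for an open ball. We also put
\[
A^{+r}=\{x:\dist(x,A)\le r\},\qquad A^{-r}=\{x:\dist(x,A^c)\ge r\},
\]
with the conventions $\dist(x,\emptyset)=\infty$ and $\dim\emptyset=-\infty$.

\section{Preliminaries}\label{sec:pre}
\subsection{Problem Statement and Main Result}
Let $W$ be a standard $k$-dimensional Wiener process, and consider
\begin{equation}\label{sde}
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)
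\end{equation}
in $\R^n$. The initial state is indicated by writing $X_x$, $\PP_x$ or $\EE_x$. The generator is $\LL v=\partial_tv+b\cdot\nabla v+\frac12\tr(\sigma^\top\nabla^2v\,\sigma)$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The horizon satisfies $0<T<\infty$. The set $\X$ is bounded and open, $\X_s\subset\X$ is compact and nonempty, and both are semialgebraic. The functions $b$ and $\sigma$ are locally Lipschitz.
\end{assumption}

Let $\Lambda$ bound the supremum norms and Lipschitz constants of $b$ and $\sigma$ on $\ol\X$. Their values elsewhere affect neither the probabilities nor the barrier conditions. We therefore extend them from $\ol\X$ to bounded, globally Lipschitz functions, with constants controlled by $\Lambda$. Put $\D=\X\setminus\X_s$, so that $\partial\D=\partial\X\cup\partial\X_s$.

\begin{definition}[Reachability Probabilities I and II \cite{xue}]
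Let $\tau_s$ and $\tau_e$ be the hitting times of $\X_s$ and $\X^c$, and let
\[
A_\I=\{\tau_s\le T,\ \tau_s<\tau_e\},\qquad A_\II=\{X(T)\in\X_s,\ \tau_e>T\}.
\]
Then $\PP_x^{[0,T]}=\PP_x(A_\I)$ and $\PP_x^T=\PP_x(A_\II)$.
\end{definition}

Barrier functions $v(t,x)$ are of class $C^{1,2}$. Each inequality below is required for all $t\in[0,T]$, unless it is stated at $t=T$:
\begin{align}
&\LL v\le0\text{ on }\ol\D,\quad \partial_tv\le0\text{ on }\partial\D,\quad v(T,\cdot)\ge1_{\partial\X_s}\text{ on }\ol\D;\tag{$\mathrm U_\I$}\label{UI}\\
&\LL v\ge0\text{ on }\ol\D,\quad v\le1_{\partial\X_s}\text{ on }\partial\D,\quad v(T,\cdot)\le0\text{ on }\ol\D;\tag{$\mathrm L_\I$}\label{LI}\\
&\LL v\le0\text{ on }\ol\X,\quad \partial_tv\le0\text{ on }\partial\X,\quad v(T,\cdot)\ge1_{\X_s}\text{ on }\ol\X;\tag{$\mathrm U_\II$}\label{UII}\\
&\LL v\ge0\text{ on }\ol\X,\quad \partial_tv\ge0\text{ on }\partial\X,\quad v(T,\cdot)\le1_{\X_s}\text{ on }\ol\X.\tag{$\mathrm L_\II$}\label{LII}
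\end{align}
For $J\in\{\I,\II\}$, a \emph{barrier pair} $(v^+,v^-)$ consists of a solution of $(\mathrm U_J)$ and a solution of $(\mathrm L_J)$. Let $\Omega_\I=\D$ and $\Omega_\II=\X$.

\begin{proposition}\label{sound}
For a barrier pair, $t\in[0,T]$ and $x\in\Omega_J$, the probability $\PP_x(A_J)$ with horizon $T-t$ is at least $v^-(t,x)$ and at most $v^+(t,x)$. In particular, $v^+\ge0$, $v^-\le1$ and $v^-\le v^+$ on $[0,T]\times\ol{\Omega_J}$.
\end{proposition}
\begin{proof}
The conditions on $\partial_tv$ extend the terminal inequalities to $[0,T]\times\partial\Omega_J$. Let $\tau$ be the minimum of $T-t$ and the exit time from $\Omega_J$. The indicator of the event is then at least $v^-(t+\tau,X(\tau))$ and at most $v^+(t+\tau,X(\tau))$. Apply Dynkin's formula.
\end{proof}

\begin{remark}\label{ab}
Conditions \eqref{UI}, \eqref{UII} and \eqref{LII} are those of Theorems~1, 3 and~4 of \cite{xue} with $\alpha=\beta=0$. Those theorems compare $\LL v$ and $\partial_tv$ with $\alpha v+\beta$. Replacing $v$ by $e^{\alpha(T-t)}v+\beta\int_0^{T-t}e^{\alpha s}ds$ reduces them to $\alpha=\beta=0$, with the same bound and the same degree in $x$.
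\end{remark}

We measure conservatism by
\[
\Gamma_J(d)=\inf\int_\D(v^+-v^-)(0,x)\,dx,\qquad
\Gamma_J(d;x_0)=\inf\,(v^+-v^-)(0,x_0).
\]
Both infima are over barrier pairs of polynomials of total degree at most $d$.

\begin{definition}[Thin Parts]
For a closed semialgebraic set $S$, let $\thin(S)=S\setminus\ol{S^\circ}$ and $q(S)=n-\dim\thin(S)\in\{1,\dots,n,\infty\}$. Put
\[
q_\I=\min\{q(\X_s),q(\X^c)\},\qquad q_\II=q(\X^c).
\]
\end{definition}

Thus $q_\I=q_\II=\infty$ whenever $\X_s$ is the closure of its interior and $\X$ is the interior of its closure, however singular the boundaries are.

Let $\sigma_1,\dots,\sigma_k$ be the columns of $\sigma$. We say that \emph{H\"ormander's condition holds at $x_0$} if $b$ and $\sigma$ are $C^\infty$ near $x_0$, and these columns, together with their iterated Lie brackets with one another and with $b-\frac12\sum_l(D\sigma_l)\sigma_l$, span $\R^n$ at $x_0$.

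\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold and let $J\in\{\I,\II\}$. There are $\gamma>0$, depending only on $\X$ and $\X_s$, and $C$, depending only on $\X,\X_s,T,k$ and $\Lambda$, such that the following hold for all $d\ge2$.
\begin{enumerate}
\item[(a)] If $q_J\ge3$, then $\Gamma_J(d)\le Cd^{-\gamma}$.
\item[(b)] If $q_J=2$, then $\Gamma_J(d)\le C(\log d)^{-\gamma}$.
\item[(c)] In cases (a) and (b), $\Gamma_J(d;x_0)$ satisfies a bound of the same form for almost every $x_0\in\D$, and for every $x_0\in\D$ at which H\"ormander's condition holds. Here the constant and the exponent may depend on $x_0$ and on the system.
\item[(d)] Suppose that $\X$ is connected, $\X_s^\circ\ne\emptyset$, and \eqref{sde} is standard Brownian motion. There is $c>0$, independent of $d$, such that $\Gamma_J(d)\ge c/\log d$ if $q_J=2$, and $\Gamma_J(d)\ge c$ if $q_J=1$.
\end{enumerate}
\end{theorem}

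\subsection{Basic Estimates}
Unless stated otherwise, constants $C,c$ and the meaning of ``small'' depend only on $\X,\X_s,T,k,\Lambda$ and the sets under discussion. Exponents $N,\kappa,\gamma$ depend only on the sets. All of them may change from line to line.

We use $C^2$ cell decomposition, semialgebraic choice, and the inequality $\dim(\ol A\setminus A)<\dim A$ for nonempty semialgebraic $A$; see \cite{bcr,vdd}. We also use the following facts about semialgebraic sets and functions.
\begin{enumerate}
\item[(F1)] (\L ojasiewicz inequalities \cite[\S2.6]{bcr}.) If $f,g$ are continuous on a compact set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^N\le C|f|$. A continuous function on a bounded open set $O$ is at most $C\dist(\cdot,\partial O)^{-N}$. A function of $\delta$ that tends to $0$ as $\delta\downarrow0$ is at most $\delta^\kappa$ for small $\delta$, with $\kappa>0$.
\item[(F2)] (\cite[Ch.~5]{yc}.) If $A\subset\R^n$ is bounded and $\dim A\le n-q$, then $\vol(A^{+r})\le Cr^q$ for $r\le1$.
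\end{enumerate}

For $p\ge2$ and $h\le1$, the Burkholder--Davis--Gundy and Gr\"onwall inequalities give
\begin{align}
&\EE\sup_{t\le h}|X_x(t)-x|^p\le C_ph^{p/2},\qquad
\EE\sup_{t\le h}|X_x(t)-x-\sigma(x)W(t)|^p\le C_ph^p,\label{one}\\
&\EE\sup_{t\le h}|X_x(t)-X_y(t)-(x-y)|^p\le C_ph^{p/2}|x-y|^p.\label{two}
\end{align}
Call a sample \emph{$h$-tame} if, for all integers $j\geq 0$ with $jh\le T+1$ and all $t\in[jh,(j+1)h]$, the increments $w=W(t)-W(jh)$ and $\xi=X(t)-X(jh)$ satisfy
\[
|w|\le h^{0.49},\qquad|\xi|\le h^{0.49},\qquad|\xi-\sigma(X(jh))w|\le h^{0.98}.
\]
By \eqref{one} with $p=200$, tameness fails with probability at most $Ch$, uniformly in the initial state. Define the finite measure $\QQ(\cdot)=\int_\X\PP_x(\cdot)\,dx$.

\begin{lemma}\label{dens}
For every Borel function $f:\R^n\to[0,1]$ and $t\le T$,
\[
\int_\X\EE_xf(X(t))\,dx\le C\Big(\int_{\R^n}f\Big)^{0.99}.
\]
\end{lemma}
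\begin{proof}
First let the coefficients be smooth with bounded derivatives. Then $x\mapsto X_x(t)$ is a diffeomorphism \cite{kunita}, and its Jacobian determinant $\varrho$ satisfies
\[
d\log\varrho=\Big(\operatorname{div}b-\tfrac12\sum_l\tr\big((D\sigma_l)^2\big)\Big)dt+\sum_l\operatorname{div}\sigma_l\,dW_l.
\]
Hence $\EE\varrho^{-99}\le C$, where $C$ involves only first derivatives of the coefficients. By H\"older's inequality and $f\le1$, the left-hand side in the lemma is at most
\[
\Big(\EE\int f(X_x(t))\varrho\,dx\Big)^{0.99}\Big(\EE\int_\X\varrho^{-99}dx\Big)^{0.01}.
\]
A change of variables gives the claim. For Lipschitz coefficients, mollify and pass to the limit for continuous compactly supported $f$. For Borel $f$, approximate in $L^1$ of the sum of Lebesgue measure and the $\QQ$-law of $X(t)$.
\end{proof}

\section{Bounding Grazing Probabilities}\label{sec:graze}
In this section $S$ is a closed semialgebraic set with compact boundary. For a closed set $F\subset S$, define the grazing event
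\[
G_S(F;\eps,h)=\big\{\exists t\le T:\ X(t)\in F^{+\eps}\text{ and }X([0,t+h])\cap S^{-\eps}=\emptyset\big\}.
\]
It increases with $F$ and with $\eps$.

\begin{theorem}\label{graze}
There are $N,\gamma>0$, depending only on $S$, such that for small $h$
\[
\QQ(G_S(S;\eps,h))\le Ch^\gamma,
\]
provided that either $q(S)\ge3$ and $\eps\le h^N$, or $q(S)=2$ and $\eps\le e^{-1/h}$.
\end{theorem}

We treat separately the points of $S$ covered by balls contained in $S$, sets of codimension at least three, and sets of codimension two.

\subsection{Unions of Balls and Sets of Codimension Three}
Let $F_\delta$ be the union of all closed balls of radius $\delta$ contained in $S$. It is closed.

\begin{lemma}\label{balls}
If $h$ is small, $0<\delta\le1$ and $\eps\le h^4\delta$, then $\QQ(G_S(F_\delta;\eps,h))\le Ch$, with $C$ independent of $\delta$.
\end{lemma}
\begin{proof}
Fix a finite $\frac1{10}$-net of the unit sphere. For $e$ in the net, let $E_e(x)$ be the event that $X_x$ avoids $S^{-\eps}$ on $[0,h]$, and that there are $t\le h$ and a ball $\ol{B(z,\delta)}\subset S$ with
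\[
R:=|z-X_x(t)|\le\delta+\eps,\qquad|(z-X_x(t))/R-e|\le\tfrac1{10}.
\]
Here $R>\delta-\eps$, since $X_x(t)\notin S^{-\eps}$.

Let $m=\lfloor h^{-3}\rfloor$, $\ell=\delta/(2m)$, and $x_i=x+i\ell e$ for $1\le i\le m$. By \eqref{two} with $p=18$, outside an event of probability $Cm^2h^9$ we have
\[
\sup_{t\le h}|X_{x_j}(t)-X_{x_i}(t)-(x_j-x_i)|\le|x_j-x_i|/10\quad\text{for all }i,j.
\]
Suppose that this holds and that $E_e(x_i)$ occurs, with witnesses $t,z$. For $j>i$ put $a=(j-i)\ell\in[\ell,\delta/2]$. Then
\[
|X_{x_j}(t)-z|\le R-a+0.2a\le\delta+\eps-0.8\ell\le\delta-\eps.
\]
So $X_{x_j}(t)\in S^{-\eps}$, and $E_e(x_j)$ does not occur. Thus at most one of the $m$ events occurs, and $\sum_i\PP(E_e(x_i))\le1+Cm^3h^9\le C$.

Let $f_e(x)=\PP(E_e(x))$ on $(\partial S)^{+1}$ and $f_e=0$ elsewhere. Integrating the last bound over $x\in(\partial S)^{+2}$ gives $\int f_e\le C/m\le Ch^3$.

If a tame sample lies in $G_S(F_\delta;\eps,h)$ with witness $t\in[jh,(j+1)h)$, then $X(jh)\in(\partial S)^{+1}$, and the path restarted at time $jh$ lies in some $E_e$. The Markov property and Lemma~\ref{dens} give the bound $Ch+Ch^{-1}h^{2.97}$.
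\end{proof}

\begin{lemma}\label{three}
If $Z$ is a bounded semialgebraic set with $\dim Z\le n-3$, then $\QQ(X([0,T])\text{ meets }Z^{+r})\le Cr^{1/2}$ for small $r$.
\end{lemma}
\begin{proof}
Take $h=r^2$. A tame sample that meets $Z^{+r}$ is within $2h^{0.49}$ of $Z$ at a grid time $jh\le T$. By (F2) and Lemma~\ref{dens}, the measure is at most $Ch+Ch^{-1}(h^{1.47})^{0.99}\le Ch^{0.45}$.
\end{proof}

\subsection{Sets of Codimension Two}
This volume count fails in codimension two. Instead we attach a thin sheet inside $S$ to the set, and show that a path which winds around the set must cross the sheet.

\begin{lemma}\label{geom}
Let $Z$ be compact and semialgebraic with $\dim Z\le n-2$. There are $\kappa\in(0,1]$, $N_0\ge1$, a compact semialgebraic set $Z'$ with $\dim Z'\le n-3$, and finitely many disjoint graphs $Z_i\subset Z$ with the following properties. After a permutation of coordinates,
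\[
Z_i=\{(u,\zeta_i(u)):u\in U_i\},
\]
where $U_i\subset\R^{n-2}$ is bounded and open and $\zeta_i:U_i\to\R^2$ is $C^2$. For all large $K$, every $z\in Z$ with $\dist(z,Z')>K^{-\kappa}$ is a point $(u_0,\zeta_i(u_0))$ of some $Z_i$, and:
\begin{enumerate}
\item[(i)] $B(u_0,1/K)\subset U_i$, and $\|D\zeta_i\|,\|D^2\zeta_i\|\le K$ on this ball;
\item[(ii)] if $Z\subset\ol{S^\circ}$, there is a continuous function $\vartheta(u,\rho)$ on $B(u_0,1/K)\times(0,1/K)$, with values in an interval of length $\pi$, such that
\[
\big(u,\ \zeta_i(u)+\rho(\cos\vartheta,\sin\vartheta)\big)\in S^{-\rho^{N_0}}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Decompose $Z$ into $C^2$ cells. Those of dimension $n-2$ are graphs as stated. Put the closures of the others into $Z'$.

Suppose $Z\subset\ol{S^\circ}$, fix a graph $(U,\zeta)$, and consider the open sets
\[
A_u=\{y\in\R^2:(u,\zeta(u)+y)\in S^\circ\}.
\]
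The semialgebraic function $u\mapsto\min\{1,\dist(0,A_u)\}$ vanishes outside a set of dimension less than $n-2$. Otherwise it would be continuous and bounded away from zero on a ball, contradicting $Z\subset\ol{S^\circ}$.

Where it vanishes, the semialgebraic set $\{|y|:y\in A_u\}$ contains all small positive numbers. Choose semialgebraically a unit vector $e(u,\rho)$ with $\rho e(u,\rho)\in A_u$, whenever one exists. For the $u$ just described, the limit $e_0(u)=\lim_{\rho\downarrow0}e(u,\rho)$ exists, because $e(u,\cdot)$ is bounded and semialgebraic.

Take a cell decomposition of $U\times(0,1)$ compatible with the set where $|e-e_0|$ is defined and less than $\frac1{10}$. Arrange that, on each cell of this set, $e$ is continuous and $e_0$ varies by less than $\frac1{10}$. Over an open base cell $U'$, the lowest cell has the form
\[
O=\{(u,\rho):u\in U',\ 0<\rho<\rho_1(u)\},
\]
with $\rho_1$ continuous and positive. It meets the set just specified, so it is contained in it. On $O$ the vector $e$ stays in an arc of length less than $\pi$, and hence has a continuous angle $\vartheta$. Replace $U$ by the open base cells, and add the closures of the discarded parts of the graph to $Z'$.

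In all cases, also add the closure of each $\ol{Z_i}\setminus Z_i$ to $Z'$. By (F1), there is $N\geq1$ such that:
\begin{itemize}
\item $\dist(z,Z')^N\le C\dist(u,\partial U_i)$ for $z=(u,\zeta_i(u))$;
\item $\|D\zeta_i\|$, $\|D^2\zeta_i\|$ and, in case (ii), $1/\rho_1$ are at most $C\dist(\cdot,\partial U_i)^{-N}$;
\item in case (ii), $\dist\big((u,\zeta_i(u)+\rho e),S^c\big)\ge c\dist((u,\rho),\partial O)^N$ on $O$.
\end{itemize}
Take $\kappa=1/(2N^2)$. For large $K$, the first two bounds give (i) and $B(u_0,2/K)\times(0,2/K)\subset O$. Thus $\dist((u,\rho),\partial O)\ge\rho$ on the domain in (ii), and the third bound gives (ii) with $N_0=N+1$. If $n=2$, each $U_i$ is a point, $Z'$ is empty, and only the third bound is needed.
\end{proof}

\begin{lemma}\label{edge}
Let $Z$ and $N_0$ be as in Lemma~\ref{geom}. There is $\gamma>0$ such that, for small $h$:
\begin{enumerate}
\item[(i)] if $Z\subset\ol{S^\circ}$, then $\QQ(G_S(Z;h^{2N_0},h))\le Ch^\gamma$;
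\item[(ii)] in all cases, $\QQ\big(\dist(X([0,T]),Z)\le e^{-1/h}\big)\le Ch^\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $K=h^{-0.001}$ and $\lambda=h^{0.1}$. Each event has witnesses $t\le T$ and $z\in Z$ with $|X(t)-z|\le h^2$. By Lemma~\ref{three}, witnesses with $\dist(z,Z')\le K^{-\kappa}$ contribute at most $CK^{-\kappa/2}$. Call the other points of $Z$ \emph{regular}.

For a graph $Z_i$, write $x=(x',x'')\in\R^{n-2}\times\R^2$, and for $x'\in U_i$ set
\[
Y(x)=x''-\zeta_i(x'),\qquad\Sigma(x)=DY(x)\sigma(x).
\]
Let $s(x)$ be the square root of the smaller eigenvalue of the $2\times2$ matrix $\Sigma\Sigma^\top$. If $z\in Z_i$ is regular, then on $B(z,1/K)$ the quantities $\|DY\|$, $\|D^2Y\|$, $|\LL Y|$, $\|\Sigma\|$ and the Lipschitz constant of $\Sigma$ are at most $CK$. Call a regular point $z$ \emph{flat} if $s(z)\le\lambda$, and \emph{diffusive} otherwise.

\emph{Step 1: flat witnesses.} Let the sample be tame, $t\in[jh,(j+1)h)$ and $x=X(jh)$. Then $|x-z|\le2h^{0.49}$, and $x-z=-\sigma(z)w+O(h^{0.98})$ for some $|w|\le h^{0.49}$. The point $\tilde z=(x',\zeta_i(x'))$ is within $CKh^{0.49}$ of $z$. Taylor's formula therefore gives
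\[
Y(x)=-\Sigma(\tilde z)w+O(K^2h^{0.98}),\qquad\|\Sigma(\tilde z)\|\le CK,\qquad s(\tilde z)\le2\lambda.
\]
So $Y(x)$ lies in a rectangle determined by $i$ and $x'$, with sides $CKh^{0.49}$ and $C\lambda h^{0.49}$. By Fubini's theorem, $x$ lies in a deterministic set of volume at most $Ch^{1.079}$. By Lemma~\ref{dens}, flat witnesses contribute at most $Ch+Ch^{-1}(h^{1.079})^{0.99}\le Ch^{0.06}$.

\emph{Step 2: normalization at a diffusive point $z$.} Let $A=(\Sigma(z)\Sigma(z)^\top)^{-1/2}$. Then $\|A\|\le1/\lambda$, $\|A^{-1}\|\le CK$, and $\widehat W=A\Sigma(z)W$ is a standard planar Brownian motion. Start $X$ within $2h^{0.49}$ of $z$, and let $\theta$ be its exit time from $B(z,4h^{0.49})$. By \eqref{one}, $\PP(\theta\le h)\le Ch$. Define
\[
V(t)=AY(X(t\wedge\theta))+\widehat W(t)-\widehat W(t\wedge\theta).
\]
For small $h$, It\^o's formula gives
\begin{equation}\label{V}
dV=\mu\,dt+d\widehat W+E\,dW,\qquad|\mu|\le h^{-0.11},\quad\|E\|\le h^{0.38},
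\end{equation}
and $|V|\le h^{0.38}$ on $[0,\theta]$. The diffusion matrix of $V$ is $I+O(h^{0.38})$.

\emph{Step 3: diffusive witnesses in (i).} Apply the strong Markov property at the first time the distance to the set of diffusive points is at most $h^2$. It then suffices to show that a path started within $2h^2$ of a diffusive point $z$ meets $S^{-h^{2N_0}}$ by time $h$, except with probability $Ch^\gamma$.

For such a start, $|V(0)|<h$. Let $r_l=2^lh$ for $0\le l\le L$, where $L$ is maximal with $r_L\le h^{0.6}$. Let $\tau_l$ be the first time that $|V|=r_l$. By \eqref{V}, the drift of $|V|^2$ is at least $1$ before $\tau_L$. Hence $\EE\tau_L\le h^{1.2}$ and $\PP(\tau_L>h)\le h^{0.2}$.

Consider the curve that starts at $V(\tau_l)$ and runs three times counterclockwise around the circle $|v|=r_l$, at constant speed, in time $r_l^2$. Let $H_l$ be the event that $V(\tau_l+\cdot)$ stays within $r_l/4$ of this curve in the supremum norm on $[0,r_l^2]$. Given $\mathcal F_{\tau_l}$, the process $V(\tau_l)+\widehat W(\tau_l+\cdot)-\widehat W(\tau_l)$ stays within $r_l/8$ of the curve with a probability $p_0>0$. By scaling and rotation invariance, $p_0$ is an absolute constant. By \eqref{V} and Doob's inequality, the conditional second moment of the maximal difference between the two processes is at most
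\[
C(h^{-0.22}r_l^4+h^{0.76}r_l^2)\le Ch^{0.76}r_l^2.
\]
Hence $\PP(H_l\mid\mathcal F_{\tau_l})\ge p_0/2$ for small $h$. For $l<L$ we have $\tau_l+r_l^2<\tau_{l+1}$ on $H_l$, so $H_l\in\mathcal F_{\tau_{l+1}}$. The probability that all these $H_l$ fail is therefore at most $(1-p_0/2)^L\le Ch^\gamma$.

Suppose that some $H_l$ with $l<L$ occurs and that $\tau_L\le h<\theta$. During $[\tau_l,\tau_l+r_l^2]$, a continuous argument of $V$ increases by at least $6\pi-1$. Since $A^{-1}$ is positive definite, the angle between $V$ and $Y(X)=A^{-1}V$ is less than $\pi/2$. So the argument of $Y(X)$ increases by more than $4\pi$. Throughout this interval, $h^2\le|Y(X)|<1/K$ and $X'\in B(u_0,1/K)$. The continuous function
\[
\arg Y(X)-\vartheta(X',|Y(X)|)
\]
therefore passes through a multiple of $2\pi$. At that time $X\in S^{-h^{2N_0}}$, by Lemma~\ref{geom}(ii).

\emph{Step 4: diffusive witnesses in (ii).} Let the sample be tame, $t\in[jh,(j+1)h)$ and $x=X(jh)$. By (F2) and Lemma~\ref{dens}, the cases with $\dist(x,Z)\le h$ contribute at most $Ch^{-1}h^{1.98}$ in total.

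Otherwise, for each graph $Z_i$ having a diffusive point within $2h^{0.49}$ of $x$, fix one such point, depending only on $x$ and $i$. Form $V$ as in Step~2 for the path restarted at $x$. Since $|Y(x)|\ge\dist(x,Z)$, we have $|V(0)|\ge h^2$. If a tame sample has a diffusive witness in $Z_i$ during this interval, then $|V|$ falls to $\rho_*=e^{-1/(2h)}$ before $\theta\wedge h$. Let $p$ be the probability of this last event.

Put $a=h^{0.25}$. Before $\theta$, and while $V\ne0$, the drift of $|V|^a$ is
\[
a|V|^{a-2}\big(a/2+O(h^{0.27})\big)\ge0
\]
by \eqref{V}. Since $|V|\le1$ there, optional stopping gives
\[
h^{2a}\le p\rho_*^a+1-p\le1-p/2.
\]
Thus $p\le4a\log(1/h)\le Ch^{0.24}$. Moreover $\QQ(\dist(X(jh),Z)\le2h^{0.49})\le Ch^{0.97}$. Summing over $i$ and $j$ gives $Ch^{-1}h^{0.97}h^{0.24}=Ch^{0.21}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{graze}]
Let $S_0=\ol{S^\circ}$, and decompose $\partial S_0$ into $C^2$ cells. Let $Z$ be the closure of the union of the cells of dimension at most $n-2$ and of the sets $\ol M\setminus M$, where $M$ ranges over the other cells. Then $Z\subset S_0$ is compact and $\dim Z\le n-2$.

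Near a point of $\partial S_0\setminus Z$, the set $\partial S_0$ is a $C^2$ hypersurface. Since $S_0$ is the closure of its interior, it is locally one closed side of that hypersurface. So the point has a neighborhood whose intersection with $S_0$ lies in $F_\delta$ for all small $\delta$. Also, $S_0\setminus F_\delta\subset(\partial S_0)^{+\delta}$. By compactness, $\sup\{\dist(x,Z):x\in S_0\setminus F_\delta\}$ tends to $0$ with $\delta$, where $\sup\emptyset=0$. This function of $\delta$ is semialgebraic, so by (F1) it is at most $\delta^\kappa$ for small $\delta$.

Choose $\delta$ by $\delta^\kappa=h^{2N_0}/2$. Choose $N$ so that $h^N\le\min\{h^4\delta,h^{2N_0}/2\}$ for small $h$. In both cases of the theorem we have $\eps\le h^N$ for small $h$, and
\[
G_S(S;\eps,h)\subset G_S(F_\delta;\eps,h)\cup G_S(Z;h^{2N_0},h)\cup\{X([0,T])\text{ meets }\thin(S)^{+\eps}\}.
\]
Lemmas~\ref{balls} and~\ref{edge}(i) bound the first two events. For the third, apply Lemma~\ref{three} if $q(S)\ge3$, and Lemma~\ref{edge}(ii) to $\ol{\thin(S)}$ if $q(S)=2$.
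\end{proof}

\section{Bounding Reachability Probabilities I}\label{sec:I}
This section constructs a barrier pair for $\PP_x^{[0,T]}$. Its first two lemmas also serve Section~\ref{sec:II}.

Let $\mathcal R,\mathcal P,\mathcal H\subset\ol\X$ be nonempty compact sets. An auxiliary chain will be allowed to run near $\mathcal R$, to pause near $\mathcal P$, and to halt near $\mathcal H$. Pausing produces the required sign of $\partial_tv$. Let $R_\eps$ be the event that, for some $t\le T$,
\begin{equation}\label{R}
X(t)\in\mathcal H^{+\eps},\quad X([0,t])\subset\mathcal R^{+\eps},\quad\text{and}\quad\big(t=T\text{ or }X([0,t])\text{ meets }\mathcal P^{+\eps}\big).
\end{equation}

\begin{lemma}\label{build}
Fix a compact box $\Pi\supset[0,T]\times\ol\X$. For small $\eps$ there is a polynomial $v$ of degree at most $\eps^{-20}$, with $\|v\|_{C^2(\Pi)}\le C\eps^{-10}$, such that for $t\in[0,T]$
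\begin{gather*}
\LL v\le-\eps\text{ on }\mathcal R,\qquad\partial_tv\le-\eps\text{ on }\mathcal P,\qquad v\ge\eps\text{ on }\ol\X,\\
v(T,\cdot)\ge1+\eps\text{ on }\mathcal H,\qquad v(0,x)\le\PP_x(R_\eps)+C\eps\text{ for }x\in\mathcal R.
\end{gather*}
\end{lemma}
\begin{proof}
Let $\eta=\eps^5$, $\Delta=T/\lceil\eta^{-8}\rceil$ and $j_*=T/\Delta+\lceil2\eta/\Delta\rceil$. For a set $F$, let $\psi_F:\R^n\to[0,1]$ be continuous, equal to $1$ on $F^{+\eta}$, and equal to $0$ outside $F^{+2\eta}$. Set $\phi_j=0$ for $j>j_*$. For all integers $j\le j_*$ set
\begin{align*}
\phi_j(x)=\max\Big\{&\psi_{\mathcal R}(x)\max_{|y|\le\eta}\EE\,\phi_{j+1}\big(x+b(x+y)\Delta+\sigma(x+y)W(\Delta)\big),\\
&\psi_{\mathcal P}(x)\phi_{j+1}(x),\quad1_{\{j\Delta\ge T\}}\psi_{\mathcal H}(x)\Big\}.
\end{align*}
The three terms represent running with shift $y$, pausing and halting. Each $\phi_j$ is continuous, with values in $[0,1]$. Let $\chi_\eta$ be the rescaling of a fixed smooth probability density, supported in $(0,\eta)\times B(0,\eta)$, and put
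\[
u(t,x)=\iint\phi_{\lfloor(t+s)/\Delta\rfloor}(x-y)\,\chi_\eta(s,y)\,ds\,dy.
\]
Then $0\le u\le1$, $u(T,\cdot)=1$ on $\mathcal H$, and the derivatives of $u$ of order $m\le3$ are bounded by $C\eta^{-m}$.

\emph{Differential inequalities.} Let $x\in\mathcal R$ and $t\in[0,T]$. Use the running term at $x-y$ with shift $y$, and integrate against $\chi_\eta$. With Taylor's formula this gives
\begin{align*}
u(t,x)&\ge\EE\,u\big(t+\Delta,x+b(x)\Delta+\sigma(x)W(\Delta)\big)\\
&=u(t,x)+\Delta\,\LL u(t,x)+O(\Delta^{3/2}\eta^{-3}).
\end{align*}
Hence $\LL u\le C\eta$ on $\mathcal R$. For $x\in\mathcal P$, the pausing term gives $u(t,x)\ge u(t+\Delta,x)$, so $\partial_tu\le C\Delta\eta^{-2}\le C\eta$.

\emph{Initial value.} Fix $x\in\mathcal R$, $|y|\le\eta$ and $0\le j_0\Delta\le\eta$. Start a chain at $(j_0,x-y)$ and follow a Borel selection of maximizing actions and shifts. By backward induction, $\phi_{j_0}(x-y)$ is at most the probability of \emph{success}. Success means that the chain runs only from points of $\mathcal R^{+2\eta}$, pauses only in $\mathcal P^{+2\eta}$, and halts in $\mathcal H^{+2\eta}$ at an index $j$ with $T\le j\Delta\le T+3\eta$.

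Drive the successive running steps by the successive increments of $W$. The position $\xi_i$ after $i$ running steps satisfies $\xi_0=x-y$ and
\[
\xi_{i+1}=\xi_i+b(\xi_i+y_i)\Delta+\sigma(\xi_i+y_i)\big(W((i+1)\Delta)-W(i\Delta)\big).
\]
Here $|y_i|\le\eta$, and $y_i$ is $\mathcal F_{i\Delta}$-measurable because pauses use no randomness. After the chain ends, continue with $y_i=0$. The Doob and Gr\"onwall inequalities give
\[
\EE\max_{i\Delta\le T+1}|\xi_i-X_x(i\Delta)|^2\le C(\eta^2+\Delta).
\]
By \eqref{one} with $p=4$, the probability that $X_x$ oscillates by more than $\eps/4$ on some interval of length $4\eta$ in $[0,T+1]$ is at most $C\eta\eps^{-4}=C\eps$. So, outside an event of probability $C\eps$, these oscillations and the distances $|\xi_i-X_x(i\Delta)|$ are all at most $\eps/4$.

Suppose in addition that the chain succeeds after $i$ running steps. Take $t=T$ if it never paused, and $t=\min\{i\Delta,T\}$ otherwise. In both cases $|t-i\Delta|\le3\eta$, so $X_x(t)\in\mathcal H^{+\eps}$. Every time in $[0,t]$ is within $4\eta$ of $0$ or of some $l\Delta$ with $l<i$, so $X_x([0,t])\subset\mathcal R^{+\eps}$. A pause at $\xi_l$ gives $X_x(\min\{l\Delta,t\})\in\mathcal P^{+\eps}$. Thus \eqref{R} holds, and averaging gives $u(0,x)\le\PP_x(R_\eps)+C\eps$.

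\emph{Polynomial approximation.} By the multivariate Jackson theorem \cite{bbl}, a $C^3$ function can be approximated in $C^2(\Pi)$ by a polynomial of degree at most $d$, with error at most $C/d$ times its $C^3$ norm on a fixed larger box. With $d=\lfloor\eta^{-4}\rfloor$ we obtain $\tilde u$ satisfying $\|u-\tilde u\|_{C^2(\Pi)}\le C\eta$. Then $v=\tilde u+2\eps(1+T-t)$ has all the stated properties.
\end{proof}

Now fix $J$ with $q_J\ge2$, and let $\mathcal S_\I=\{\X_s,\X^c\}$ and $\mathcal S_\II=\{\X^c\}$. For small $h$ put
\begin{equation}\label{eps}
\eps=h^N\ \text{ if }q_J\ge3,\qquad\eps=e^{-1/h}\ \text{ if }q_J=2,
\end{equation}
where $N\ge1$ is large enough for Theorem~\ref{graze} to apply to every $S\in\mathcal S_J$. Let $\mathcal B_h$ be the union of the following events:
\begin{itemize}
\item $G_S(S;\eps,h)$, for $S\in\mathcal S_J$;
\item $\dist(X(T),\partial\D)\le2h^{1/3}$;
\item the sample is not $h$-tame.
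\end{itemize}
Theorem~\ref{graze}, (F2) and Lemma~\ref{dens} give, for some $\gamma\in(0,1]$,
\begin{equation}\label{bad}
\QQ(\mathcal B_h)\le Ch^\gamma.
\end{equation}

\begin{lemma}\label{path}
For small $h$, outside $\mathcal B_h$, the following hold for every $t\le T$.
\begin{enumerate}
\item[(i)] $X([t,t+h])$ does not meet both $\X_s^{+\eps}$ and $\X^c$.
\item[(ii)] Let $S\in\mathcal S_J$. If $X([0,t])$ lies in $\Omega_J^{+\eps/2}$ and meets $S^{+\eps}$, then $X(s)\in S$ for some $s\in(t,\min\{t+h,T\}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
A tame path oscillates by at most $h^{1/3}$ on $[t,t+h]$. Since $\dist(\X_s,\X^c)>0$, this proves (i).

In (ii), the absence of grazing gives $s\le t+h$ with $X(s)\in S^{-\eps}$. If $s>T$, then $X(T)$ is within $h^{1/3}$ of $S$ and farther than $2h^{1/3}$ from $\partial S$. Thus $X(T)\in S^{-\eps}$, and we may take $s=T$. Finally $s>t$, since $S^{-\eps}$ and $\Omega_J^{+\eps/2}$ are disjoint.
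\end{proof}

In the four constructions below, Lemma~\ref{build} is applied with $\eps/2$ in place of $\eps$. The resulting polynomials have degree at most $(\eps/2)^{-20}$ and satisfy every inequality of their barrier condition with margin $\eps/2$. In each proof we consider a sample in $R_{\eps/2}\setminus\mathcal B_h$, and $t$ denotes its witness in \eqref{R}.

\subsection{Upper-bounding Reachability Probabilities}
\begin{proposition}\label{p1}
If $q_\I\ge2$, there is such a polynomial $v^+$ satisfying \eqref{UI} and $v^+(0,x)\le\PP_x^{[0,T]}+\PP_x(\mathcal B_h)+Ch$ on $\D$.
\end{proposition}
\begin{proof}
Take $(\mathcal R,\mathcal P,\mathcal H)=(\ol\D,\partial\D,\partial\X_s)$ and $v^+=v$. Since $X(t)\in\X_s^{+\eps}$, Lemma~\ref{path}(ii) gives a visit to $\X_s$ by time $\min\{t+h,T\}$. By part (i), the path avoids $\X^c$ on $[t,t+h]$. By part (ii) for $S=\X^c$, it then avoids $\X^c$ on $[0,t]$ too. Thus $R_{\eps/2}\setminus\mathcal B_h\subset A_\I$.
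\end{proof}

\subsection{Lower-bounding Reachability Probabilities}
We first explain why \cite[Theorem~2]{xue} has to be replaced. Write $\widehat\LL=\LL$ on $\D$ and $\widehat\LL=\partial_t$ on $\partial\D$. That theorem assumes, on $[0,T]\times\ol\D$,
\begin{equation}\label{old}
\widehat\LL v\ge\alpha v+\beta,\qquad v\le1_{\partial\X_s}+\widehat\LL w,\qquad|w|\le M.
\end{equation}
With $a(t)=\int_0^{T-t}e^{\alpha s}ds$, its lower bound can be written as
\[
\underline p(x)=\frac1T\Big(a(0)v(0,x)+\beta\int_0^Ta(s)\,ds-2M\Big).
\]

\begin{proposition}\label{loss}
If \eqref{old} holds, there is a solution $\tilde v$ of \eqref{LI} such that, on $\D$,
\[
\underline p(x)\le\tilde v(0,x)\le\PP_x^{[0,T]}-\frac1T\EE_x[\tau_s;A_\I].
\]
The subtracted term is positive whenever $\PP_x^{[0,T]}>0$.
\end{proposition}
\begin{proof}
Let $T\tilde v=av+\beta\int_t^Ta(s)\,ds+w-M$. Since $a\ge0$ and $a'=-1-\alpha a$,
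\[
T\widehat\LL\tilde v\ge-v+\widehat\LL w\ge-1_{\partial\X_s}.
\]
Also $\tilde v(T,\cdot)\le0$ and $\tilde v(0,\cdot)\ge\underline p$. Integrating in $t$ gives $\tilde v\le0$ on $\partial\X$ and $\tilde v\le1-t/T$ on $\partial\X_s$. So \eqref{LI} holds, and Dynkin's formula yields $\tilde v(0,x)\le\EE_x[1-\tau_s/T;A_\I]$. The last claim holds because $\tau_s>0$.
\end{proof}

Condition \eqref{LI} itself has no such loss.

\begin{proposition}\label{p2}
If $q_\I\ge2$, there is a polynomial $v^-$, with the degree and margin stated above, satisfying \eqref{LI} and $v^-(0,x)\ge\PP_x^{[0,T]}-\PP_x(\mathcal B_h)-Ch$ on $\D$.
\end{proposition}
\begin{proof}
Take $(\mathcal R,\mathcal P,\mathcal H)=(\ol\D,\partial\X,\ol\D)$ and $v^-=1-v$. On $\partial\X$, the function $v^-$ increases in time to a value at most $-\eps/2$. The other inequalities in \eqref{LI} are immediate.

Suppose that $X([0,t])$ meets $\mathcal P^{+\eps/2}$. By Lemma~\ref{path}(ii), the path visits $\X^c$ during $(t,t+h]$. It avoids $\X_s$ on $[t,t+h]$ by part (i), and hence on $[0,t]$ by part (ii). So $\tau_e<\tau_s$. In the remaining case $t=T$, and part (ii) shows that the path avoids $\X_s$ on $[0,T]$. Thus $R_{\eps/2}\setminus\mathcal B_h\subset A_\I^c$.
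\end{proof}

\section{Bounding Reachability Probabilities II}\label{sec:II}
For $\PP_x^T$ the target matters only at time $T$. Grazing of $\X_s$ therefore plays no role, which is why $q_\II$ depends on $\X$ alone. We keep \eqref{eps}, $\mathcal B_h$ and the conventions following Lemma~\ref{path}, now with $J=\II$.

\subsection{Upper-bounding Reachability Probabilities}
\begin{proposition}\label{p3}
If $q_\II\ge2$, there is a polynomial $v^+$, with the same degree bound and margin, satisfying \eqref{UII} and $v^+(0,x)\le\PP_x^T+\PP_x(\mathcal B_h)+Ch$ on $\D$.
\end{proposition}
\begin{proof}
Take $(\mathcal R,\mathcal P,\mathcal H)=(\ol\X,\partial\X,\X_s)$ and $v^+=v$. Since $X(t)\in\X_s^{+\eps}$, the path avoids $\X^c$ on $[t,t+h]$. By Lemma~\ref{path}(ii), it avoids $(\X^c)^{+\eps}$ on $[0,t]$. Hence $t=T$ and $\tau_e>T$. The point $X(T)$ is within $\eps$ of $\X_s$ and farther than $2h^{1/3}$ from $\partial\X_s$, so it lies in $\X_s$. Thus $R_{\eps/2}\setminus\mathcal B_h\subset A_\II$.
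\end{proof}

\subsection{Lower-bounding Reachability Probabilities}
\begin{proposition}\label{p4}
If $q_\II\ge2$, there is a polynomial $v^-$, with the same degree bound and margin, satisfying \eqref{LII} and $v^-(0,x)\ge\PP_x^T-\PP_x(\mathcal B_h)-Ch$ on $\D$.
\end{proposition}
\begin{proof}
Take $(\mathcal R,\mathcal P,\mathcal H)=(\ol\X,\partial\X,\ol\D)$ and $v^-=1-v$. If $X([0,t])$ meets $\mathcal P^{+\eps/2}$, then $\tau_e\le T$ by Lemma~\ref{path}(ii). Otherwise $t=T$. Then $X(T)$ is within $\eps$ of $\ol\D$ and farther than $2h^{1/3}$ from $\partial\X_s$, so $X(T)\notin\X_s$. Thus $R_{\eps/2}\setminus\mathcal B_h\subset A_\II^c$.
\end{proof}

\section{Convergence Rates}\label{sec:rates}
\subsection{Upper-bounding the Gap}
\begin{proof}[Proof of Theorem~\ref{main}(a)--(c)]
Since $(1,0)$ is a barrier pair, we may assume that $d$ is large. Let $h$ be the smallest number of the form $2^{-j}$ for which $(\eps/2)^{-20}\le d$, with $\eps$ as in \eqref{eps}. Then $h\le Cd^{-1/(20N)}$ if $q_J\ge3$, and $h\le C/\log d$ if $q_J=2$. Propositions~\ref{p1}, \ref{p2}, \ref{p3} and~\ref{p4} give a barrier pair of degree at most $d$ with
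\begin{equation}\label{gap}
(v^+-v^-)(0,x)\le2\PP_x(\mathcal B_h)+Ch\qquad(x\in\D).
\end{equation}
Integrating and using \eqref{bad} proves (a) and (b).

By \eqref{bad}, the sum of $h^{-\gamma/2}\PP_x(\mathcal B_h)$ over small $h=2^{-j}$ is integrable in $x$. It is therefore finite for almost every $x$, and \eqref{gap} gives the first part of (c).

Now let H\"ormander's condition hold at $x_0$. We use the Kusuoka--Stroock bound \cite[Corollary~3.25]{ks}: for smooth coefficients with bounded derivatives that satisfy this condition at $x_0$, the density of $X_{x_0}(s)$ is at most $Cs^{-\nu}$ for $0<s\le1$ and some $\nu>0$. Cutting off the coefficients outside a small closed ball $B_0\subset\D$ centered at $x_0$, we obtain
\[
\PP_{x_0}\big(X([0,s])\subset B_0,\ X(s)\in F\big)\le Cs^{-\nu}\vol(F)
\]
for Borel sets $F$. The path leaves $B_0$ by time $s$ with probability at most $Cs$. If it does not, and $h$ is small, any grazing witness is later than $s$. The path restarted at $s$ then lies in the same grazing event. The terminal event in $\mathcal B_h$ concerns the restarted path at time $T-s$, where Lemma~\ref{dens} also applies. The Markov property thus gives
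\[
\PP_{x_0}(\mathcal B_h)\le C(h+s+s^{-\nu}h^\gamma).
\]
Take $s=h^{\gamma/(\nu+1)}$ and use \eqref{gap}.
\end{proof}

\subsection{Lower-bounding the Gap}
Here $X$ is standard Brownian motion. For an open ball $B$ with exit time $\tau_B$, let $\omega_B(y)=\PP_y(\tau_B>T)$. Comparison with the first Dirichlet eigenfunction of $B$ gives $\omega_B(y)\ge c\dist(y,\partial B)$ on $B$, with $c$ depending on $n$, $T$ and the radius.

\begin{lemma}\label{cap}
Let $g\in C^{1,2}$ satisfy $g\ge0$ and $\LL g\le0$ on $[0,T]\times\ol B$.
\begin{enumerate}
\item[(i)] For $t\le T$ we have $\int_Bg(t,\cdot)\,\omega_B\le\int_Bg(0,\cdot)$.
\item[(ii)] If $F\subset B$ is compact, $\vol(F)>0$, and $g\ge c_0>0$ on $[0,T/2]\times F$, then
\[
\int_Bg(0,\cdot)\ge\frac{c_0\,(T/2)\int_F\omega_B}{\sup_y\int_0^T\PP_y(X(t)\in F)\,dt}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The killed heat kernel is symmetric, so for $f\ge0$ and $t\le T$,
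\begin{equation}\label{sym}
\int_B\EE_x[f(X(t));t<\tau_B]\,dx\ge\int_Bf\omega_B.
\end{equation}
Dynkin's formula and \eqref{sym} give (i).

Let $p(x)$ be the probability of hitting $F$ by time $\tau_B\wedge(T/2)$. Then $g(0,x)\ge c_0p(x)$. By the strong Markov property, the expected time spent in $F$ before $\tau_B\wedge(T/2)$ is at most $p(x)$ times the denominator in (ii). By \eqref{sym}, the integral of this expected time over $x\in B$ is at least $(T/2)\int_F\omega_B$.
\end{proof}

For a polynomial $f$ of degree at most $d$ on a fixed ball, we have
\begin{equation}\label{markov}
\|\nabla f\|_\infty\le Cd^2\|f\|_\infty,\qquad\|f\|_\infty\le Cd^{2n}\|f\|_{L^1}.
\end{equation}
The first bound is Markov's inequality. It implies that $|f|\ge\|f\|_\infty/2$ on a set of volume $cd^{-2n}$, which gives the second.

\begin{proof}[Proof of Theorem~\ref{main}(d)]
Let $q=q_J\in\{1,2\}$. Choose $S\in\mathcal S_J$ with $q(S)=q$, a $C^2$ cell of dimension $n-q$ in $\thin(S)$, and a point $z$ of this cell. For small $r$, the ball $B=B(z,4r)$ satisfies $\ol B\subset\ol\D$, because $z\notin\ol{S^\circ}$. Let $Z_0\subset B(z,r)$ be a piece of the cell that is a Lipschitz graph over a closed ball in $n-q$ of the coordinates.

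Take a barrier pair and let $g=v^+-v^-$. Then $g\ge0$ and $\LL g\le0$ on all of $[0,T]\times\ol B$. We claim that
\begin{equation}\label{c0}
g\ge c_0\quad\text{on }[0,T/2]\times Z_0,
\end{equation}
with $c_0>0$ independent of the pair.

If $S=\X_s$, then $J=\I$ and $v^+\ge1$ on $Z_0\subset\partial\X_s$. On $\ol B$ we have $v^-\le1$ and $v^-(T,\cdot)\le0$. Dynkin's formula in $B$ gives $v^-\le1-\omega_B$, which proves \eqref{c0}.

If $S=\X^c$, then $v^-\le0$ on $Z_0\subset\partial\X$. The set $\X\cup B\subset\ol\X$ is open and connected, so its killed heat kernel is continuous and positive. Hence, uniformly in $t\le T/2$ and in the starting point in $Z_0$, with probability at least $c_0>0$ the path stays in $\X\cup B$ for time $T-t$ and ends in $\X_s^\circ$. Apply Dynkin's formula to $v^+$ in $\X\cup B$, stopping also at $\X_s$ if $J=\I$. The stopped path remains in $\ol{\Omega_J}$, where $v^+\ge0$ and $\LL v^+\le0$. So $v^+\ge c_0$ on $[0,T/2]\times Z_0$, and \eqref{c0} holds again.

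The set $B\setminus\D$ is null, so it suffices to bound $\int_Bg(0,\cdot)$ from below. We may assume that this integral is at most $1$. By continuity, there is $\delta\in(0,\min\{r,1/2\})$ such that $g\ge c_0/2$ on $[0,T/2]\times F$, where $F=Z_0^{+\delta}$. If $g(t,\cdot)$ has degree at most $d$, we can take $\delta=cd^{-2n-2}$. Indeed, Lemma~\ref{cap}(i) and \eqref{markov} give $|\nabla g|\le Cd^{2n+2}$ on $[0,T]\times B(z,2r)$.

We have $\int_F\omega_B\ge c\delta^q$. Each fiber of $F$ over the $n-q$ base coordinates lies in a ball of radius $C\delta$, so
\[
\PP_y(X(t)\in F)\le C\min\{1,(\delta/\sqrt t)^q\}.
\]
The integral over $t\in[0,T]$ is at most $C\delta$ if $q=1$, and at most $C\delta^2\log(1/\delta)$ if $q=2$. Lemma~\ref{cap}(ii) gives $\int_Bg(0,\cdot)\ge c$ in the first case and $\int_Bg(0,\cdot)\ge c/\log d$ in the second.
\end{proof}

\begin{remark}
For $q_J=1$ this proof applies to all $C^{1,2}$ barrier pairs, and for $q_J=2$ it uses only the degree in $x$. By Remark~\ref{ab} and the proof of Proposition~\ref{loss}, part (d) therefore also applies to Theorems~1--4 of \cite{xue}, for all $\alpha$ and $\beta$.
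\end{remark}

\section{Examples}\label{sec:ex}
\begin{example}[The Three Regimes]
Let $\X$ be the open unit disc. If $\X_s$ is a smaller closed disc, then $\Gamma_\I(d)=O(d^{-\gamma})$ for every system \eqref{sde}. The same holds for the cusp $\{0\le x_1\le\frac12,\ |x_2|\le x_1^m\}$. Now take Brownian motion. Adding one isolated point to the disc target puts $\Gamma_\I(d)$ between $c/\log d$ and $C(\log d)^{-\gamma}$. Adding a segment outside the disc target keeps $\Gamma_\I(d)$ bounded away from zero. In all these cases $\Gamma_\II(d)$ decays algebraically.
\end{example}

\begin{example}[Constant Drift]
Let $dX=dt$, $\X=(-1,3)$, $\X_s=[1,2]$ and $x_0=0$. For $T=1.01$ we have $\PP_{x_0}^{[0,T]}=1$. By Proposition~\ref{loss}, condition \eqref{old} cannot certify more than $1/101$. In contrast, $v=1-10^4(x-t)^2$ satisfies \eqref{LI} and certifies the value $1$.

For $T=1$, the probability is $1$ at $x_0$ and $0$ on $(-1,0)$. By continuity, every solution of \eqref{LI} has $v(0,x_0)\le0$. So exceptional initial states do occur in Theorem~\ref{main}(c).
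\end{example}

\begin{example}[No Universal Exponent]\label{thorn}
Take Brownian motion in $\R^3$, $\X=B(0,3)$, an integer $m\ge46$, and
\[
\X_s=\{0\le x_1\le1,\ x_2^2+x_3^2\le x_1^{2m}\}.
\]
Then $q_\I=\infty$. We show that $\Gamma_\I(d)\ge cd^{-45/m}/\log d$ for large $d$. The exponent in Theorem~\ref{main}(a) is therefore at most $45/m$ for these sets.

Put $\ell=d^{-15/m}\le\frac14$ and $\delta=\ell^m=d^{-15}$. Take a barrier pair of degree at most $d$ with integrated gap $\Gamma\le1$. Each $f\in\{v^+,1-v^-\}$ satisfies $f\ge0$ and $\LL f\le0$ on $\ol\D$, and $\int_\D f(0,\cdot)\le C$.

The function $\max\{x_1,0\}^m$ has second derivative at most $1$ for $x_1\le\frac12$. So for $a\in[0,\ell]$, the point $z_a=(a,a^m,0)\in\partial\X_s$ lies on the boundary of an open ball $B_a\subset\D$ of radius $\frac18$. By Lemma~\ref{cap}(i), the $L^1$ norm of $f(t,\cdot)$ on the concentric ball of radius $\frac18-d^{-2}$ is at most $Cd^2$. By \eqref{markov}, $|f|\le Cd^8$ there. Chebyshev's growth bound on diameters extends this, with a larger constant, to the concentric ball of radius $\frac18+d^{-2}$. On that ball, Markov's inequality in $(t,x)$ bounds all derivatives of $f$ of order at most three by $Cd^{14}$, for $t\in[0,T]$.

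Let $B=B((\ell-1,0,0),1)$, and let $F$ be the closed $\delta$-neighborhood of the segment $[0,\ell/2]\times\{(0,0)\}$. Every point of $F$ or of $\ol B\cap\X_s$ is within $2\delta$ of some $z_a$. Hence, up to errors $Cd^{14}\delta=C/d$, we have $v^+\ge1$ on $F$, and
\[
\LL v^+\le0\le\LL v^-,\qquad v^-\le\min\{1,v^+\},\qquad v^-(T,\cdot)\le0\qquad\text{on }\ol B.
\]
Add $C(1+T-t)/d$ to $v^+$ and subtract it from $v^-$ to make these inequalities exact. Let $g$ be the new difference.

On $F$, Dynkin's formula gives $g\ge1-v^-\ge\omega_B\ge c\ell$. Also $\int_F\omega_B\ge c\ell^2\delta^2$. Since $F$ lies in a cylinder of radius $\delta$, the denominator in Lemma~\ref{cap}(ii) is at most $C\delta^2\log d$. Therefore
\[
\frac{c\ell^3}{\log d}\le\int_Bg(0,\cdot)\le\Gamma+\frac Cd+Cd^8\vol(B\cap\X_s)\le\Gamma+\frac Cd.
\]
As $\ell^3=d^{-45/m}$ and $m>45$, the claim follows.
\end{example}

\section{Conclusion}\label{sec:con}
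For bounded semialgebraic sets, polynomial barrier bounds on both reachability probabilities converge in mean for every locally Lipschitz SDE, unless thin parts of codimension one are present. When $\X$ is connected and $\X_s$ has interior points, the codimension of the thin parts decides whether the worst case over the dynamics is algebraic convergence, logarithmic convergence or no convergence.

The exponents obtained here come from \L ojasiewicz inequalities and are neither explicit nor optimized. We have not determined the best exponent for given sets, nor whether the worst-case rate for $q_J=2$ is exactly $1/\log d$.

\section*{Appendix: Semi-definite Programming Implementation}
Let $b$ and $\sigma$ be polynomial. After splitting the indicator functions into cases, each barrier condition is a finite list of inequalities $f\ge0$ on compact semialgebraic subsets of $\R^{n+1}$, with $f$ affine in $v$. Each such set is a finite union of nonempty basic closed sets $\{g_1\ge0,\dots,g_r\ge0\}$ \cite[Theorem~2.7.2]{bcr}. Fix such descriptions, and include a redundant ball constraint in each. The semidefinite program of order $d$ searches over barrier pairs of degree at most $d$ and requires, on every piece,
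\begin{equation}\label{putinar}
f=s_0+\sum_is_ig_i,
\end{equation}
where the $s_i$ are sums of squares and every term has degree at most $d$.

\begin{corollary}\label{sos}
Under Assumption~\ref{ass} and for polynomial $b$ and $\sigma$, Theorem~\ref{main} also holds for the gaps of these programs. The exponent in (a) and (b) then depends only on the chosen descriptions, and the constant also depends on $b$ and $\sigma$.
\end{corollary}
\begin{proof}
Part (d) is immediate, since \eqref{putinar} implies the barrier conditions. For the rest we use \cite[Theorem~1.7]{bm}. After rescaling, it states that for each fixed description in at least two variables that contains a ball constraint, there are $C$ and $N$ with the following property. If $f\ge f_*>0$ on the set, then \eqref{putinar} holds in degree $C(\deg f)^N(\|f\|/f_*)^N$. Here $\|f\|$ is the maximum of $|f|$ on the cube circumscribing the ball.

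Let the box $\Pi$ in Lemma~\ref{build} contain all these cubes. For the pairs in \eqref{gap}, every $f$ satisfies $\deg f\le C\eps^{-20}$, $\|f\|\le C\eps^{-10}$ and $f_*\ge\eps/2$. These pairs are therefore feasible at order $C\eps^{-N'}$, with $N'$ depending only on the descriptions. Repeat the proof of (a)--(c), with $h$ the smallest number $2^{-j}$ for which $C\eps^{-N'}\le d$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bbl} T. Bagby, L. Bos, N. Levenberg, Multivariate simultaneous approximation, Constr. Approx. 18 (2002).
\bibitem{bm} L. Baldi, B. Mourrain, On the effective Putinar's Positivstellensatz and moment approximation, Math. Program. 200 (2023); arXiv:2111.11258.
\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{bgg} B. Bouchard, S. Geiss, E. Gobet, First time to exit of a continuous It\^o process: general moment estimates and $L_1$-convergence rate for discrete time approximations, Bernoulli 23 (2017).
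\bibitem{vdd} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
\bibitem{feng} S. Feng, M. Chen, B. Xue, S. Sankaranarayanan, N. Zhan, Unbounded-time safety verification of stochastic differential dynamics, CAV 2020; arXiv:2006.01858.
\bibitem{hjv} D. Henrion, M. Junca, M. Velasco, Moment-SOS hierarchy and exit time of stochastic processes, arXiv:2101.06009.
\bibitem{khj} M. Korda, D. Henrion, C. N. Jones, Convergence rates of moment-sum-of-squares hierarchies for optimal control problems, Systems Control Lett. 100 (2017).
\bibitem{krylov} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, Probab. Theory Related Fields 117 (2000).
\bibitem{kunita} H. Kunita, Stochastic Flows and Stochastic Differential Equations, Cambridge University Press, 1990.
\bibitem{ks} S. Kusuoka, D. Stroock, Applications of the Malliavin calculus, Part II, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 32 (1985).
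\bibitem{lawler} G. F. Lawler, Conformally Invariant Processes in the Plane, American Mathematical Society, 2005.
\bibitem{miller} J. Miller, M. Tacchi, D. Henrion, M. Sznaier, Unsafe probabilities and risk contours for stochastic processes using convex optimization, arXiv:2401.00815.
\bibitem{prajna} S. Prajna, A. Jadbabaie, G. J. Pappas, Stochastic safety verification using barrier certificates, IEEE Conference on Decision and Control, 2004.
\bibitem{santoyo} C. Santoyo, M. Dutreix, S. Coogan, A barrier function approach to finite-time stochastic system verification and control, Automatica 125 (2021).
\bibitem{st} C. Schlosser, M. Tacchi, Specialized effective Positivstellens\"atze for improved convergence rates of the moment-SOS hierarchy, arXiv:2403.05934.
\bibitem{stl} C. Schlosser, M. Tacchi, A. Lazarev, Convergence rates for the moment-SoS hierarchy, arXiv:2402.00436.
\bibitem{steinhardt} J. Steinhardt, R. Tedrake, Finite-time regional verification of stochastic non-linear systems, Int. J. Robot. Res. 31 (2012).
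\bibitem{xue} B. Xue, A new framework for bounding reachability probabilities of continuous-time stochastic systems, arXiv:2312.15843.
\bibitem{xueF} B. Xue, Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification, arXiv:2611.04888.
\bibitem{xueI} B. Xue, Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification, arXiv:2609.23981.
\bibitem{yc} Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}
\end{document}
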